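# On the size of inertia conditions for quadratic programs with inequality constraints

Claude

*Autonomous unpublished manuscript*

The inertia of one Kuhn–Tucker matrix shows whether an equality quadratic program has a strong minimizer. We determine the cost of extending this result to homogeneous programs with $n$ variables, $t$ equations and $s\ge1$ inequalities, the constraints being linearly independent. Suppose that strong minimizers are recognized by prescribing the inertias of symmetric matrices whose entries are polynomials of degree at most $D$ in the Hessian. We prove that the orders of these matrices add up to at least $(n-t)3^{s-1}/D$. This holds even if the reduced Hessian is known to have at most one nonpositive eigenvalue. We also construct one matrix, affine in the data, whose signature decides every instance. For $D=1$ the two bounds agree to within a factor $O(s)$.

*Key words:* Quadratic Program, Inertia, Kuhn–Tucker Matrix, Second-Order Conditions, Copositivity, Lower Bounds.

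## 1. Introduction

The second-order examination of a Kuhn–Tucker point of a nonlinear program leads to the problem

$$\text{IQP:}\qquad \text{minimize}\quad \tfrac12p^{\mathrm T}Hp,\quad p\in\mathbb R^n,\qquad\text{subject to}\quad Ap=0,\quad Bp\ge0 .$$

Here $H$ is symmetric, $A$ is $t\times n$, and $B$ is $s\times n$ with rows $b_i^{\mathrm T}$. The rows of $B$ come from the active inequalities whose multipliers vanish. We assume that the rows of $A$ and $B$ together are linearly independent, and write $k=n-t$, so that $k\ge s$. The columns of $Z$ form a basis for the null space of $A$.

IQP has a *strong minimizer* if $p^{\mathrm T}Hp>0$ for every nonzero feasible $p$. It has a *finite solution* if $p^{\mathrm T}Hp\ge0$ for every feasible $p$.

For a symmetric matrix $M$, let $\mathrm{In}(M)=(m_+,m_-,m_0)$ count the positive, negative and zero eigenvalues, and let $\operatorname{sig}M=m_+-m_-$ be the signature. The case $s=0$ is settled by the following known result.

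**Theorem 1.1.** *Let $C$ have $m$ rows and rank $\rho$, and let the columns of $Y$ be a basis for its null space. Then, for every symmetric $H$,*

$$\mathrm{In}\begin{pmatrix}H&C^{\mathrm T}\\C&0\end{pmatrix}=\mathrm{In}(Y^{\mathrm T}HY)+(\rho,\rho,m-\rho).$$

*In particular, this Kuhn–Tucker matrix and $Y^{\mathrm T}HY$ have the same signature.*

**Proof.** For $\rho=m$ see Gould (1985, Lemma 3.4). Otherwise use row operations to make $m-\rho$ rows of $C$ zero. (See also Chabrillac and Crouzeix, 1984.) □

Gould (1985) describes three tests for a strong minimizer when $s=0$. They may be written as follows.

(i) *Null-space test:* $Z^{\mathrm T}HZ$ has signature $k$.

(ii) *Lagrangian test:* the Kuhn–Tucker matrix $K$ of $H$ and $A$ has signature $k$.

(iii) *Range-space test:* for nonsingular $H$, the matrix $H\oplus(-AH^{-1}A^{\mathrm T})$ has signature $k$.

Each test forms a matrix of order at most $n+t$ and compares its inertia with a value fixed in advance. The older determinantal conditions (see Debreu, 1952) do the same with several matrices of order one. Our aim is to find how large a test of this kind must be when $s>0$.

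For the orthant, the question is that of testing strict copositivity. Deciding copositivity is co-NP-complete (Murty and Kabadi, 1987), and the classical criteria inspect all principal submatrices (Cottle, Habetler and Lemke, 1970; Väliaho, 1986). The copositive cone has no semidefinite representation from order five onwards (Bodirsky, Kummer and Thom, 2022), but this does not exclude conditions on indefinite matrices.

The closest earlier result is that of Nie (2012). He showed that the Zariski closure of the boundary of the copositive cone is defined by the product of the principal minors, and that the cone has no log-polynomial barrier. It follows that every principal minor must divide the determinant of a test. For the orthant in $\mathbb R^s$, this forces the determinant to have degree at least $s2^{s-1}$.

We show that, when the inertia is prescribed, a minor of order $j$ must occur $2^{j-1}$ times, and that this multiplicity is exact. The degree bound becomes $s3^{s-1}$, and a construction shows that $3$ is the correct base. The lower bound needs only reduced Hessians with at most one nonpositive eigenvalue. This is the situation maintained by inertia-controlling methods (see Forsgren, Gill and Murray, 1991). For such matrices copositivity can be checked by convex programming (Jargalsaikhan, 2013), so the bound does not stem from NP-hardness.

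Our tools for the lower bound are elementary forms of the fans and residue forms of real algebra (see Andradas, Bröcker and Ruiz, 1996). In that subject, Bonnard (2003) determines the least number of polynomials whose signs add up, generically, to a given function. Here the function is not given, and we must treat every function with a given level set.

Section 2 contains the results and Section 3 their proofs. Section 4 discusses consequences and limitations.

## 2. The main theorems

From now on $s\ge1$. For fixed $A$ and $B$ we use three open sets of symmetric matrices $H$:

- $\mathcal P$, where IQP has a strong minimizer;
- $\mathcal U$, where IQP has no finite solution;
- $\mathcal N$, where $Z^{\mathrm T}HZ$ has at least $k-1$ positive eigenvalues.

**Definition.** An *inertia test* consists of symmetric matrices $M_1,\dots,M_r$, whose entries are real polynomials in the entries of $H$, and a rule which accepts or rejects $H$ according to their inertias. It must accept almost every $H\in\mathcal P\cap\mathcal N$ and reject almost every $H\in\mathcal U\cap\mathcal N$. The test is *prescribed* if, for some constants $\gamma_l$, the rule is

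$$\text{accept }H\text{ if and only if }\quad \operatorname{sig}M_l(H)=\gamma_l,\qquad l=1,\dots,r.$$

The *size* $N$ of the test is the sum of the orders of the $M_l$. Its *degree* $D$ is the largest degree of an entry, and its *determinant* is $F=\prod_l\det M_l$.

The matrices may depend on $A$ and $B$ in any way. Rational entries, as in (iii), are covered by multiplying by the square of a common denominator, with the corresponding change in $D$. The rank of $M_l$ is constant almost everywhere, so prescribing its whole inertia, or its number of negative eigenvalues, gives the same notion.

We may suppose that $F\not\equiv0$. Indeed, if $M_l$ has rank $\rho$ over the field of rational functions, then it has a principal submatrix of order $\rho$ which is nonsingular over that field. The Schur complement of this submatrix is zero. The submatrix therefore has the same $m_+$ and $m_-$ as $M_l$ almost everywhere, and may replace it.

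A *working set* is a proper subset $W$ of $\{1,\dots,s\}$, and we write $j=j(W)=s-|W|$. Let $B_W$ consist of the rows of $B$ indexed by $W$. Let $K_W$ be the Kuhn–Tucker matrix, and $Z_W$ a null-space basis, for the constraints $Ap=0$, $B_Wp=0$. Put

$$\Delta_W(H)=\det(Z_W^{\mathrm T}HZ_W).$$

As a polynomial in $H$, $\det K_W$ is a nonzero constant multiple of $\Delta_W$.

**Theorem 2.1.** (i) *Consider a prescribed inertia test with $F\not\equiv0$. For each working set $W$ there is an index $l$ such that*

$$\Delta_W^{\,2^{j-1}}\quad\text{divides}\quad\det M_l,$$

*and $M_l(H)$ has at least $2^{j-1}$ zero eigenvalues whenever $K_W$ is singular.*

(ii) *There is a prescribed inertia test whose determinant contains each $\Delta_W$ to exactly the power $2^{j-1}$.*

The construction in the next theorem has no exceptional Hessians.

**Theorem 2.2.** *There are symmetric matrices $M$ and $M'$, each of order at most*

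$$8(s+3)\,3^{s-1}(n+t+s),$$

*whose entries are affine functions of the entries of $H$, $A$ and $B$, with the following properties. For every symmetric $H$ and all linearly independent constraints, both signatures are nonnegative, and*

(i) IQP *has a strong minimizer if and only if $\operatorname{sig}M=0$;*

(ii) IQP *has a finite solution but no strong minimizer if and only if $\operatorname{sig}M>0$ and $\operatorname{sig}M'=0$;*

(iii) IQP *has no finite solution if and only if $\operatorname{sig}M'>0$.*

**Corollary 2.3.** *Every prescribed inertia test satisfies $N\ge2^{s-1}$ and*

$$ND\ \ge\ \tfrac12\left[k(3^s-1)-s(3^{s-1}-1)\right]\ \ge\ k\,3^{s-1}. \tag{2.1}$$

*The least size of a prescribed test of degree one lies between $k3^{s-1}$ and $16(s+3)\,k3^{s-1}$.*

A Lagrangian test uses the constraints without first eliminating them. Such tests obey a stronger bound.

**Corollary 2.4.** *Suppose that the entries of $M_1,\dots,M_r$ are polynomials of total degree at most $D$ in $H$, $A$ and $B$, and that these matrices form a prescribed inertia test for almost every $(A,B)$. Then*

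$$ND\ \ge\ \tfrac12\left[(n+t)(3^s-1)+s(3^{s-1}-1)\right]. \tag{2.2}$$

When $s=1$ the inequality may be dropped, since $p$ and $-p$ have the same objective value. The bounds (2.1) and (2.2) are then $n-t$ and $n+t$, and are attained by $Z^{\mathrm T}HZ$ and $K$. Each further inequality multiplies them by about three.

## 3. Proofs of Theorems 2.1 and 2.2

The determinant of a symmetric matrix of indeterminates is irreducible over every field of characteristic zero. The linear map $H\mapsto Z_W^{\mathrm T}HZ_W$ is onto, so $\Delta_W$ is irreducible of degree $k-|W|$.

Different working sets give polynomials which are not proportional. To see this, let $i\in W'\setminus W$, and take $p$ in the range of $Z_W$ with $b_i^{\mathrm T}p\ne0$. If $H$ is positive semidefinite with null space spanned by $p$, then $\Delta_W(H)=0\ne\Delta_{W'}(H)$.

Lemmas 3.1–3.3 serve the lower bound, and Lemmas 3.4 and 3.5 the constructions. The first two are standard in real algebra, but we include their short proofs. A *signed monomial* is a function on $\{-1,1\}^q$ of the form $\sigma\mapsto\pm\prod_{i\in J}\sigma_i$.

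**Lemma 3.1.** (i) *Given finitely many nonzero polynomials in $q\ge0$ variables, there are points $\xi^\sigma$, $\sigma\in\{-1,1\}^q$, arbitrarily near the origin and with $\operatorname{sgn}\xi_i^\sigma=\sigma_i$, such that $\sigma\mapsto\operatorname{sgn}f(\xi^\sigma)$ is a signed monomial for each given polynomial $f$.*

(ii) *If a sum of $\nu$ signed monomials is nonzero at $(1,\dots,1)$ and zero elsewhere, then $\nu\ge2^q$.*

**Proof.** Let the integer $\beta\ge2$ exceed all the degrees, and set $\xi_i^\sigma=\sigma_i\tau^{\beta^i}$. Distinct monomials of $f$ give distinct powers of $\tau$. For small $\tau>0$ the least power determines the sign, which proves (i).

The $2^q$ functions $\prod_{i\in J}\sigma_i$ are linearly independent. The sum in (ii) is a nonzero multiple of $\prod_i(1+\sigma_i)$, whose expansion contains all of them. □

**Lemma 3.2.** *Let $M$ be a symmetric polynomial matrix of order $m$ with $\det M\not\equiv0$, and let $\Delta$ be an irreducible polynomial. There are a polynomial matrix $T$, polynomials $u_a$ and integers $\mu_a\ge0$ such that*

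$$T^{\mathrm T}MT=\operatorname{diag}(\Delta^{\mu_1}u_1,\dots,\Delta^{\mu_m}u_m), \tag{3.1}$$

*and $\Delta$ divides neither $\det T$ nor any $u_a$. If $\nu$ of the exponents are odd, then $\Delta^\nu$ divides $\det M$, and $M$ has nullity at least $\nu$ wherever $\Delta=0$.*

**Proof.** Work in the ring $R$ of rational functions whose denominators are not divisible by $\Delta$. Each nonzero element of $R$ is a unit times a power of $\Delta$.

Choose an entry $M_{ab}$ for which this power is least, taking it on the diagonal if possible. If this is not possible, add row and column $b$ to row and column $a$. The new diagonal entry $M_{aa}+2M_{ab}+M_{bb}$ then has the least power. In either case we have a diagonal pivot which divides every entry in $R$. Symmetric elimination and induction diagonalize $M$ by a matrix invertible over $R$. Multiplying this matrix by a common denominator gives (3.1).

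The divisibility follows by taking determinants. If $\nu\ge1$, every minor of order $m-\nu+1$ of the right-hand side of (3.1) is a multiple of $\Delta$. Since $T^{-1}$ has entries in $R$, the Cauchy–Binet formula shows that the same is true of $M$. This gives the nullity. □

We next describe a piece of the boundary of $\mathcal P$. Fix a working set $W$, and number the inequalities so that $W=\{j+1,\dots,s\}$. Choose *standard coordinates*, in which

$$Bp=(p_1,\dots,p_s)^{\mathrm T},\qquad Ap=(p_{k+1},\dots,p_n)^{\mathrm T}.$$

This subjects $H$ to an invertible linear substitution, which preserves degrees, divisibility and sets of measure zero.

Let $I=\{2,\dots,k\}\setminus W$ and $G=H_{II}$. Taking coordinate vectors for the columns of $Z_W$, we identify $\Delta_W$ with the principal minor on $\{1\}\cup I$. For $\eta\in\mathbb R^I$ and $\delta\in\mathbb R$ set

$$H_{I1}=-G\eta,\qquad H_{11}=\eta^{\mathrm T}G\eta+\delta .$$

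Write $\xi=(\eta_2,\dots,\eta_j)$. Let $\omega$ list the remaining components of $\eta$ and the remaining independent entries of $H$, including those of $G$. Denote the resulting matrix by $H(\omega,\xi,\delta)$. With the convention that an empty determinant is $1$, we have

$$\Delta_W(H(\omega,\xi,\delta))=\delta\det G. \tag{3.2}$$

Let $\Omega$ be the set of $\omega$ satisfying two conditions:

- the principal submatrix of $H$ on $\{2,\dots,k\}$ is positive definite;
- every component of $H_{W1}+H_{WI}\eta$ is positive when $\xi=0$.

This set is open and nonempty.

**Lemma 3.3.** (i) *If a polynomial $u$ is not divisible by $\Delta_W$, then $u(H(\omega,\xi,0))$ is a nonzero polynomial in $(\omega,\xi)$.*

(ii) *Let $\omega\in\Omega$, and let $\xi$ be sufficiently small. Then $H=H(\omega,\xi,\delta)$ lies in $\mathcal N$ for every $\delta$. If all components of $\xi$ are positive, then $H\in\mathcal P$ for $\delta>0$ and $H\in\mathcal U$ for $\delta<0$. If some component is negative, then $H\in\mathcal P$ for all $\delta$ near zero.*

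**Proof.** (i) The polynomial $\Delta_W$ has degree one in $H_{11}$, with leading coefficient $\det G$. Division gives

$$(\det G)^a\,u=Q\Delta_W+u^*$$

for some $a\ge0$ and polynomials $Q$ and $u^*$, where $u^*$ does not involve $H_{11}$. The irreducible polynomial $\Delta_W$ divides neither $\det G$ nor $u$, so $u^*\ne0$. As $(\omega,\xi)$ varies with $G$ nonsingular, the entries of $H$ other than $H_{11}$ fill an open set. Hence $u^*$ is nonzero at some $H(\omega,\xi,0)$. By (3.2), so is $u$.

(ii) Membership of $\mathcal N$ follows from the first condition on $\omega$. For feasible $p$ put $y=p_I-p_1\eta$ and $w=p_W$. Expansion gives

$$p^{\mathrm T}Hp=\delta p_1^2+\begin{pmatrix}y\\w\end{pmatrix}^{\mathrm T}\begin{pmatrix}G&H_{IW}\\H_{WI}&H_{WW}\end{pmatrix}\begin{pmatrix}y\\w\end{pmatrix}+2p_1w^{\mathrm T}(H_{W1}+H_{WI}\eta).$$

The middle term is positive unless $y=0$ and $w=0$. For small $\xi$ the last term is nonnegative, because $p_1\ge0$ and $w\ge0$. Thus $H\in\mathcal P$ when $\delta>0$.

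If all components of $\xi$ are positive, the vector in the null space of $A$ with $p_1=1$, $p_I=\eta$ and $p_W=0$ is feasible. It gives $p^{\mathrm T}Hp=\delta$, so $H\in\mathcal U$ when $\delta<0$.

If some component is negative, the only feasible vector with $y=0$ and $w=0$ is $p=0$. Hence $H(\omega,\xi,0)$ belongs to the open set $\mathcal P$. □

We turn to the constructions. Put $c=b_1+\dots+b_s$. For a working set $W$, let $\widehat K_W$ be the Kuhn–Tucker matrix for the independent constraints

$$Ap=0,\qquad B_Wp=0,\qquad c^{\mathrm T}p=1. \tag{3.3}$$

Its order is at most $\kappa=n+t+s$. The stationary points of the objective subject to (3.3) are given by

$$\widehat K_Wz=e, \tag{3.4}$$

where $e$ is the last unit vector and $p$ consists of the first $n$ components of $z$. We use the linear forms

$$x_i(z)=b_i^{\mathrm T}p,\qquad \bar x_i(z)=(c-b_i)^{\mathrm T}p,\qquad v(z)=-e^{\mathrm T}z .$$

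On solutions of (3.4) we have $\bar x_i=1-x_i$, $\sum_{i\notin W}x_i=1$ and $v=p^{\mathrm T}Hp$. If (3.4) is consistent, then $e$ is orthogonal to the null space of $\widehat K_W$. In that case $v$ takes a single value $v_W$ on all solutions.

**Definition.** For a linear form $\ell$, let $[\ell]_W$ be the sign of $\ell(z)$ if (3.4) is consistent and $\ell$ is constant on its solutions. Otherwise let $[\ell]_W=0$. Call $W$ a *witness* if (3.4) is consistent and each $x_i$, $i\notin W$, is constant and nonnegative on its solutions.

The next lemma multiplies outputs by feeding each linear system into the next. This device is familiar from determinantal representations (see Helton, McCullough and Vinnikov, 2006). We need its exact effect on the signature, including when the systems are singular.

**Lemma 3.4.** *Let $\ell_1,\dots,\ell_q$, $q\ge1$, be chosen from the forms $x_i,\bar x_i,v$, with repetitions allowed. There is a symmetric matrix of order at most $(2q+1)\kappa$, affine in $(H,A,B)$, whose signature is always $\prod_a[\ell_a]_W$.*

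**Proof.** Take as variables a scalar $\alpha$ and vectors $z_1,\dots,z_q$. Consider the quadratic form $\alpha\,\ell_q(z_q)$ subject to

$$\widehat K_Wz_1=\alpha e,\qquad \widehat K_Wz_{a+1}=\ell_a(z_a)\,e\quad(1\le a<q). \tag{3.5}$$

The Kuhn–Tucker matrix of this problem is affine in the data and has order at most $2q\kappa+1$. By Theorem 1.1, its signature is that of the form on the solution space of (3.5). This equals the signature of the form $\alpha\beta$ on the subspace $V\subseteq\mathbb R^2$ of attainable pairs $(\alpha,\beta)=(\alpha,\ell_q(z_q))$. There are three cases.

(a) If (3.4) is inconsistent, then $\alpha=0$ on $V$ and the signature is zero.

(b) Suppose that (3.4) has a solution $z^*$ and every $\ell_a$ vanishes on the null space of $\widehat K_W$. Then $V$ is the line $\beta=\alpha\prod_a\ell_a(z^*)$, and the signature is the sign of this product.

(c) Suppose that (3.4) has a solution $z^*$ but some form does not vanish on that null space. Let $\ell_a$ be the last such form. Then $\alpha$ and $\ell_a(z_a)$ can be chosen independently, and $\beta=\ell_a(z_a)\prod_{b>a}\ell_b(z^*)$. Hence $V$ is either $\mathbb R^2$ or the line $\beta=0$, and the signature is zero. □

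Let $L=\{y:Ay=0,\ By=0\}$ and $\Pi=\{p:Ap=0,\ Bp\ge0,\ c^{\mathrm T}p=1\}$. Every feasible vector lies in $L$ or is a positive multiple of a point of $\Pi$. Consider the condition

$$H\text{ is positive semidefinite on }L,\text{ and }Z^{\mathrm T}Hy=0\text{ for all }y\in L\text{ with }y^{\mathrm T}Hy=0. \tag{3.6}$$

**Lemma 3.5.** (i) IQP *has a strong minimizer if and only if $H$ is positive definite on $L$ and $v_W>0$ for every witness $W$.*

(ii) IQP *has a finite solution if and only if* (3.6) *holds and $v_W\ge0$ for every witness $W$.*

**Proof.** For a witness, $v_W$ is the value of $p^{\mathrm T}Hp$ at a point of $\Pi$. All the conditions are therefore clearly necessary, except for the second part of (3.6).

To prove that part, suppose that IQP has a finite solution, and let $y\in L$ satisfy $y^{\mathrm T}Hy=0$. If $p$ is feasible, so is $p+\theta y$ for every real $\theta$, and hence $p^{\mathrm T}Hy=0$. The feasible vectors span the null space of $A$, so $Z^{\mathrm T}Hy=0$.

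For sufficiency, note that positive definiteness on $L$ implies (3.6). It is thus enough to show that, under (3.6), the minimum of $p^{\mathrm T}Hp$ on $\Pi$ exists and equals $v_W$ for some witness.

The set $\Pi$ is the sum of a compact simplex and $L$. By (3.6), the objective is unchanged along the subspace $\{y\in L:y^{\mathrm T}Hy=0\}$, and $H$ is positive definite on a complement of this subspace in $L$. So the minimum exists.

Choose a minimizer with as many active inequalities as possible, and let $W$ be its active set. This is a proper subset, since $c^{\mathrm T}p=1$. The point is a local minimizer subject to (3.3), so it gives a solution of (3.4) with $x_i>0$ for all $i\notin W$.

Suppose that some $x_i$ were not constant on the solutions. Since the $x_i$ add up to one, we could move along a line of solutions until one of them, with $i\notin W$, first became zero. The value of $p^{\mathrm T}Hp$ stays equal to $v_W$ on this line. We would obtain a minimizer with more active inequalities, a contradiction. Hence $W$ is a witness. □

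Let $K_*$ be the Kuhn–Tucker matrix for $Ap=0$, $Bp=0$. By Theorem 1.1, $H$ is positive definite on $L$ exactly when $\operatorname{sig}K_*=k-s$.

**Proof of Theorem 2.1.** (i) Fix $W$, and apply Lemma 3.2 with $\Delta=\Delta_W$ to each $M_l$. This gives matrices $T_l$, exponents $\mu_{la}$ and polynomials $u_{la}$.

By Lemma 3.3(i), we can choose $\omega\in\Omega$ so that all the $u_{la}$ and $\det T_l$, evaluated at $H(\omega,\xi,0)$, are nonzero polynomials in $\xi$. Apply Lemma 3.1(i) to these polynomials, with $q=j-1$. Take the points $\xi^\sigma$ small enough for Lemma 3.3(ii), and put

$$H_\sigma^\pm=H(\omega,\xi^\sigma,\pm\delta).$$

For sufficiently small $\delta>0$, every $u_{la}$ and $\det T_l$ has the same nonzero sign at $H^\pm_\sigma$ as at $H(\omega,\xi^\sigma,0)$. Since $\det G>0$, equations (3.1) and (3.2) show that every $M_l(H_\sigma^\pm)$ is nonsingular, and that

$$\tfrac12\left(\operatorname{sig}M_l(H_\sigma^+)-\operatorname{sig}M_l(H_\sigma^-)\right)=\sum_{a:\ \mu_{la}\text{ odd}}\operatorname{sgn}u_{la}\big(H(\omega,\xi^\sigma,0)\big). \tag{3.7}$$

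Each term on the right is a signed monomial in $\sigma$.

By Lemma 3.3(ii), for small $\delta$ all the matrices $H_\sigma^\pm$ lie in $\mathcal P\cap\mathcal N$, except for $H^-_{(1,\dots,1)}$, which lies in $\mathcal U\cap\mathcal N$. These two sets are open, and the inertias of the $M_l$ are constant near each $H_\sigma^\pm$. The test is correct almost everywhere, so it is correct at each of these points.

The inertia is prescribed. Therefore (3.7) vanishes for every $l$ when $\sigma\ne(1,\dots,1)$, and is nonzero for some $l$ when $\sigma=(1,\dots,1)$. For this $l$, Lemma 3.1(ii) shows that at least $2^{j-1}$ of the $\mu_{la}$ are odd. Both assertions now follow from Lemma 3.2.

(ii) Put $\Gamma_W=\det\widehat K_W$. When $\Gamma_W\neq0$, Cramer's rule gives

$$x_i=X_{Wi}/\Gamma_W\quad(i\notin W),\qquad v_W=-\det K_W/\Gamma_W,$$

where the $X_{Wi}$ are polynomials in $H$. None of $\Gamma_W$, $X_{Wi}$ and $\det K_*$ is identically zero. Indeed, if $H$ is the identity in standard coordinates, the Kuhn–Tucker matrices are nonsingular and $x_i=1/j$.

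For each $W$ fix $i_0\notin W$, and consider

$$\psi_W=\big(1+\operatorname{sgn}(\Gamma_W\det K_W)\big)\prod_{i\notin W,\ i\ne i_0}\big(1+\operatorname{sgn}(X_{Wi_0}X_{Wi})\big)\ \ge0 .$$

For almost every $H$, this is positive exactly when $v_W<0$ and the $x_i$, $i\notin W$, have a common sign. That sign must be positive, since they add up to one.

Expansion writes $\psi_W$ as the sum of the signs of $2^j$ polynomials, each a product of the displayed factors. Exactly $2^{j-1}$ of them use the factor $\Gamma_W\det K_W$. Place these polynomials, for all $W$, on the diagonal of a matrix $M_1$. By Lemma 3.5, the conditions $\operatorname{sig}M_1=0$ and $\operatorname{sig}K_*=k-s$ form a prescribed test.

Its determinant is a nonzero constant times $\prod_W\Delta_W^{2^{j-1}}$, multiplied by powers of the $\Gamma_W$, the $X_{Wi}$ and $\det K_*$. It remains to show that no $\Delta_{W'}$ divides one of these other factors.

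Replace $H$ by $H+\theta cc^{\mathrm T}$. This changes $\widehat K_W$ and $K_*$ by adding multiples of constraint rows to the first $n$ rows. It also leaves the vector $p$ in (3.4) unchanged. Hence $\Gamma_W$, $X_{Wi}$ and $\det K_*$ are independent of $\theta$. So are all their divisors, because degrees in $\theta$ add under multiplication. But $\Delta_{W'}(H+\theta cc^{\mathrm T})$ does depend on $\theta$, since $Z_{W'}^{\mathrm T}c\ne0$. □

**Proof of Theorem 2.2.** For real $x$, the number $\operatorname{sgn}x+\operatorname{sgn}(1-x)$ is positive on $[0,1]$ and zero elsewhere. Consequently

$$\phi_W=\prod_{i\notin W}\big([x_i]_W+[\bar x_i]_W\big)$$

is positive if $W$ is a witness, and zero otherwise.

Let $(h_+,h_-,h_0)$ be the inertia of $H$ on $L$, and put

$$a=k-s-\operatorname{sig}K_*=2h_-+h_0,\qquad a'=\dim\{y\in L:Z^{\mathrm T}Hy=0\}\le h_0 .$$

Then $a\ge0$, with equality exactly when $H$ is positive definite on $L$. Also $a-a'\ge0$, with equality exactly when (3.6) holds. We shall arrange that

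$$\operatorname{sig}M=a+\sum_W\big(1-[v]_W\big)\phi_W,\qquad \operatorname{sig}M'=(a-a')+\sum_W\big([v]_W^2-[v]_W\big)\phi_W. \tag{3.8}$$

Every summand is nonnegative, so (i)–(iii) will follow from Lemma 3.5.

Signatures add under direct sums and change sign under negation. The number $a$ is the signature of $I_{k-s}\oplus(-K_*)$. The number $-a'$ is the signature of the form $-y^{\mathrm T}y$ on

$$\{(y,\lambda):Ay=0,\ By=0,\ Hy=A^{\mathrm T}\lambda\},$$

and hence of the corresponding Kuhn–Tucker matrix. These two matrices are affine in the data, and each has order at most $2\kappa$.

Now expand the sums in (3.8), and represent each product by Lemma 3.4. In $M'$, a working set contributes $2^j$ products of $j+1$ factors and $2^j$ products of $j+2$ factors. Their total order is at most $2^j(4j+8)\kappa$. The products in $M$ are equally numerous and shorter. Both orders are thus at most

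$$4\kappa+\kappa\sum_{j=1}^s\binom sj2^j(4j+8)=\big(8(s+3)3^{s-1}-4\big)\kappa .\qquad\square$$

**Proof of Corollary 2.3.** We may suppose that $F\not\equiv0$. The nullity in Theorem 2.1(i), with $W=\emptyset$, gives $N\ge2^{s-1}$.

The $\Delta_W$ are distinct irreducible polynomials, so $\prod_W\Delta_W^{2^{j-1}}$ divides $F$. Hence

$$ND\ge\deg F\ge\sum_W(k-|W|)2^{j-1}.$$

By the binomial theorem,

$$\sum_W2^{j-1}=\tfrac12(3^s-1),\qquad\sum_W|W|\,2^{j-1}=\tfrac12s(3^{s-1}-1). \tag{3.9}$$

This gives the first bound in (2.1). It exceeds $k3^{s-1}$ by $\frac12(k-s)(3^{s-1}-1)\ge0$.

For the upper bound, apply Theorem 2.2 to the problem with Hessian $Z^{\mathrm T}HZ$, inequality matrix $BZ$ and no equations. For this problem $\kappa=k+s\le2k$. □

**Proof of Corollary 2.4.** Regard $H$, $A$ and $B$ as indeterminates. Passing to principal submatrices as before, we may suppose that $F\not\equiv0$.

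The polynomial $P=\det K_W$ has degree $n+t+|W|$, and we claim that it is irreducible. Over the field $\mathbb R(A,B)$ it is a nonzero multiple of $\Delta_W$, and so is irreducible as a polynomial in $H$. Taking $H$ diagonal shows that its coefficients include, up to sign, the squares of all maximal minors of $\binom{A}{B_W}$. These have no common factor, since $t+|W|<n$. (If there are no rows, the only such minor is $1$.) Gauss's lemma proves the claim.

Write $F=P^\mu F_1$, where $P$ does not divide $F_1$. The polynomial $P$ has degree one in $H_{11}$. Its leading coefficient $P_1$ is the Kuhn–Tucker determinant with the first variable deleted, which is nonzero because $t+|W|<n$. As in Lemma 3.3, division gives $P_1^aF_1=QP+F^*$, where $F^*\ne0$ does not involve $H_{11}$.

For almost every fixed $(A,B)$, the polynomials $F$, $P_1$ and $F^*$ remain nonzero. For such $(A,B)$, $\Delta_W$ involves $H_{11}$ and so divides neither $F^*$ nor $F_1$. It therefore occurs in $F$ to exactly the power $\mu$, and Theorem 2.1 gives $\mu\ge2^{j-1}$.

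Summing over the working sets gives $ND\ge\sum_W(n+t+|W|)2^{j-1}$. By (3.9), this is (2.2). □

## 4. Remarks

The lower bounds apply to existence as well as to uniqueness. Add a linear term to the objective of IQP and allow arbitrary right-hand sides. The feasible set becomes a translate of the original cone. A minimizer then exists when $H\in\mathcal P$, since the objective is coercive on that set, and none exists when $H\in\mathcal U$. Once the additional data are fixed, any prescribed inertia condition for the existence of a solution, with entries polynomial in $H$, is a test in our sense.

The Lagrangian condition of Gould (1985) includes the nonsingularity of $K$. For $s\ge2$ this feature cannot be kept by polynomial matrices of any size. In standard coordinates take

$$p^{\mathrm T}Hp=(p_1+p_2)^2+p_3^2+\dots+p_n^2 .$$

This problem and all nearby ones have strong minimizers, yet $\Delta_\emptyset(H)=0$. By Theorem 2.1, every prescribed test with $F\not\equiv0$ contains a matrix with at least $2^{s-1}$ zero eigenvalues at this $H$. That some singularity must occur is already implicit in Nie (2012). It is the reason for stating Theorem 2.2 in terms of signatures.

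The base $3$ depends on the inertia being prescribed. With an arbitrary rule, (3.7) must still be nonzero for some $l$ at $\sigma=(1,\dots,1)$. Each $\Delta_W$ then divides $F$, and $ND\ge k2^{s-1}$, as Nie's result gives for the orthant. Conversely, Lemma 3.4 with $q=1$ supplies all the numbers $[x_i]_W$, $[\bar x_i]_W$ and $[v]_W$ separately. After elimination of $A$, these matrices and $K_*$ form a test of degree one and size $O(sk2^s)$. Among tests of degree one, prescribing the inertia thus costs an extra factor $(3/2)^s$, to within a factor $O(s)$ either way.

Three questions remain open. The first is whether the factor $O(s)$ in Corollary 2.3 can be removed. The second concerns prescribed tests of unrestricted degree, whose least size we have placed only between $2^{s-1}$ and $3^s-1+n+t+s$, the size of the test in Theorem 2.1(ii). The third concerns a single affine matrix whose signature is compared with a threshold, for which our results place the base between $2$ and $3$.
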